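# A Decoupling Proof of the Differential Privacy Criterion for Quantum Algorithms

Claude

*Autonomous unpublished manuscript*

## Abstract

Whether a noisy quantum algorithm is differentially private can be decided from the extreme eigenvalues of finitely many matrices. This criterion is the main theorem of Guan, Fang, Huang and Ying (CCS 2023), who prove it by matching an upper and a lower bound for an optimization over neighboring states. In this paper, we replace both bounds with one change of variables. The matrices $\rho-e^\varepsilon\sigma$, for states $\rho,\sigma$ at trace distance at most $\eta$, are exactly the matrices $\eta\alpha-(e^\varepsilon+\eta-1)\beta$, for arbitrary states $\alpha,\beta$. This identity takes a few lines to prove and does not involve the algorithm. Since $\alpha$ and $\beta$ vary independently, the full criterion and its counterexamples can be read off from it.

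## 1 Introduction

**Differential Privacy for Quantum Algorithms:** Differential privacy asks that neighboring inputs lead to similar output distributions [1]. In the quantum version introduced by Zhou and Ying [2], two states are neighbors if their trace distance is at most a threshold $\eta$. There is a continuum of such pairs, so the definition cannot be checked by enumeration. Guan, Fang, Huang and Ying [3] reduced it to a finite test. They attach a matrix $M_{\mathcal S}$ to each set $\mathcal S$ of outcomes and show that $(\varepsilon,\delta)$-differential privacy holds exactly when

$$\eta\lambda_{\max}(M_{\mathcal S})-(e^\varepsilon+\eta-1)\lambda_{\min}(M_{\mathcal S})\le\delta\quad\text{for every }\mathcal S.$$

Their verification algorithms rest on this theorem.

**From Neighboring States to Independent States:** For $\eta=1$, the case of *local* differential privacy, the theorem is immediate. The two inputs can be chosen separately, so one takes a top and a bottom eigenvector. For $\eta<1$, the only obstacle is that the inputs constrain each other. We show that a change of variables removes this constraint without loss, which makes the general case as immediate as the local one.

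**Contributions of This Paper:**

1. ***Proof:*** We establish a decoupling identity for neighboring states (Lemma 3.2). Substituting it into the definition of privacy gives both directions of the main theorem of [3] at once (Theorem 4.1). The whole argument is in Appendix A and uses only the basic matrix facts of Section 2.

2. ***Byproducts:*** The same substitution produces the counterexamples of [3] (Theorem 4.2). It also shows that privacy within $\eta$ is local privacy with rescaled parameters, for circuits as well as algorithms (Corollary 4.3).

### 1.1 Related Works and Challenges

**Eigenvalue Criteria:** Theorems 4.1 and 4.2 are due to [3], whose appendix contains the only earlier proof of the full criterion that we know of. The mixture in Eq. (5) below is the counterexample of [3], with arbitrary states in place of eigenvectors. Eigenvalue formulas for the local case appear in [4] and [5, Section 2.4].

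**Contraction of Quantum Divergences:** Hirche, Rouzé and Stilck França [6, Theorem II.2] split $\rho-e^\varepsilon\sigma$ into normalized positive and negative parts to compute a contraction coefficient. The closest argument to ours is that of Nuradha, George and Hirche [7, Lemma 1]. They use the fact that these two parts have traces $t$ and $e^\varepsilon+t-1$, where $t$ depends on the pair, to obtain a non-linear contraction bound. We use the same trace count. What we add is to fix the weight at $\eta$ for all pairs, and to observe that the trace count and the mixture of [3] then become the two inclusions of one equality of sets.

**Classical Privacy Amplification:** The expression $\ln[(\kappa-1)\eta+1]$ in the criterion is familiar from amplification by subsampling. Balle, Barthe and Gaboardi [8] explain it by extracting a common component from two distributions and regrouping their weighted difference. This idea suggested our identity. Angrisani, Doosti and Kashefi [9] extended it to quantum states that share a component. The challenge here is that neighboring quantum states may share no component at all (Example 3.3), so Lemma 3.2 has to do without one.

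## 2 Preliminaries

This section fixes the notation, which follows [3], and lists every fact that the proofs use.

### 2.1 Positive Semi-definite Matrices and States

Let $\mathcal H$ be a finite-dimensional Hilbert space. For Hermitian matrices on $\mathcal H$, we write $A\ge B$ if $A-B$ is positive semi-definite. A *state* is a matrix $\rho\ge0$ of trace one. Thus every matrix $A\ge0$ of trace $t$ is $t$ times a state. If $t=0$, then $A=0$ and any state will do.

**Extreme Eigenvalues:** Let $M$ be Hermitian and $\alpha$ a state. Computed in an eigenbasis of $M$, the number $\operatorname{tr}(M\alpha)$ is a weighted average of the eigenvalues of $M$. Hence

$$\max_{\alpha}\operatorname{tr}(M\alpha)=\lambda_{\max}(M),\qquad \min_{\alpha}\operatorname{tr}(M\alpha)=\lambda_{\min}(M).\tag{1}$$

Each extremum is attained at $|v\rangle\langle v|$ for any corresponding unit eigenvector $|v\rangle$.

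**Trace Distance:** The trace distance of two states is $D(\rho,\sigma)=\frac12\operatorname{tr}|\rho-\sigma|$. In an eigenbasis of $\rho-\sigma$ it equals $\frac12\sum_i|\rho_{ii}-\sigma_{ii}|$, so it is at most $1$. In the same basis, using $\operatorname{tr}(\rho-\sigma)=0$, one sees that the positive part $\Delta=\frac12(|\rho-\sigma|+\rho-\sigma)$ satisfies

$$\Delta\ge0,\qquad\Delta\ge\rho-\sigma,\qquad\operatorname{tr}\Delta=D(\rho,\sigma).\tag{2}$$

### 2.2 Quantum Algorithms

A *quantum algorithm* $\mathcal A=(\mathcal E,\{M_k\}_{k\in\mathcal O})$ has two parts:

- a noisy circuit $\mathcal E(\rho)=\sum_jE_j\rho E_j^\dagger$, where $\sum_jE_j^\dagger E_j=I$;
- a measurement with a finite outcome set $\mathcal O$, where $M_k\ge0$ and $\sum_kM_k=I$.

On input $\rho$, it outputs $k$ with probability $\operatorname{tr}(M_k\mathcal E(\rho))$. Write $\mathcal E^\dagger(M)=\sum_jE_j^\dagger ME_j$, and for $\mathcal S\subseteq\mathcal O$ put

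$$M_{\mathcal S}=\sum_{k\in\mathcal S}\mathcal E^\dagger(M_k).$$

Then $M_{\mathcal S}\ge0$ and $M_{\mathcal O}=I$. By cyclicity of the trace,

$$\Pr[\mathcal A(\rho)\in\mathcal S]=\operatorname{tr}(M_{\mathcal S}\rho).\tag{3}$$

## 3 Formalizing Differential Privacy

We now recall the definition of privacy and state the change of variables. All proofs are collected in the appendix. Throughout, $\varepsilon,\delta\ge0$ and $0\le\eta\le1$.

**Definition 3.1 (Differential Privacy [2, 3]).** An algorithm $\mathcal A$ is *$(\varepsilon,\delta)$-differentially private within $\eta$* if

$$\Pr[\mathcal A(\rho)\in\mathcal S]\le e^\varepsilon\Pr[\mathcal A(\sigma)\in\mathcal S]+\delta$$

whenever $\mathcal S\subseteq\mathcal O$ and $D(\rho,\sigma)\le\eta$. When $\delta=0$, it is *$\varepsilon$-differentially private within $\eta$*. A *counterexample* is a pair at distance at most $\eta$ that violates the inequality for some $\mathcal S$.

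A circuit has one of these privacy properties if it has it with every final measurement. Privacy within $1$ is called *local* privacy.

By Eq. (3), the privacy inequality depends on the two inputs only through the matrix $\rho-e^\varepsilon\sigma$. So it is enough to know which matrices arise in this way.

**Lemma 3.2 (Decoupling).** *With $\rho,\sigma,\alpha,\beta$ ranging over states,*

$$\{\rho-e^\varepsilon\sigma:\ D(\rho,\sigma)\le\eta\}=\{\eta\alpha-(e^\varepsilon+\eta-1)\beta:\ \alpha,\beta\text{ arbitrary}\}.\tag{4}$$

The following example illustrates the lemma on a pair for which the classical decomposition is unavailable.

**Example 3.3.** Let $e^\varepsilon=2$ and $\eta=\frac35$. The pure states

$$\rho=\begin{pmatrix}1&0\\0&0\end{pmatrix},\qquad\sigma=\frac1{25}\begin{pmatrix}16&12\\12&9\end{pmatrix}$$

are at distance $\eta$. Their ranges are different lines, so no nonzero positive semi-definite matrix lies below both. Nevertheless $\rho-2\sigma=\frac35\alpha-\frac85\beta$ for the states

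$$\alpha=\frac15\begin{pmatrix}4&-2\\-2&1\end{pmatrix},\qquad\beta=\frac1{40}\begin{pmatrix}19&18\\18&21\end{pmatrix}.$$

## 4 Differential Privacy Verification

Maximizing $X\mapsto\operatorname{tr}(M_{\mathcal S}X)$ over the right side of Eq. (4) gives the main theorem.

**Theorem 4.1 (Sufficient and Necessary Condition [3]).** *The following hold for every quantum algorithm $\mathcal A$.*

1. *$\mathcal A$ is $(\varepsilon,\delta)$-differentially private within $\eta$ exactly when $\delta\ge\max_{\mathcal S\subseteq\mathcal O}\delta_{\mathcal S}$, where*
$$\delta_{\mathcal S}=\eta\lambda_{\max}(M_{\mathcal S})-(e^\varepsilon+\eta-1)\lambda_{\min}(M_{\mathcal S}).$$

2. *$\mathcal A$ is $\varepsilon$-differentially private within $\eta$ exactly when $\varepsilon\ge\varepsilon^*$, where*
$$\varepsilon^*=\ln[(\kappa^*-1)\eta+1],\qquad\kappa^*=\max_{\mathcal S:\,M_{\mathcal S}\ne0}\kappa(M_{\mathcal S}).$$
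*Here $\kappa(M)=\lambda_{\max}(M)/\lambda_{\min}(M)$, which is $+\infty$ for singular $M\neq0$, and $0\cdot\infty=0$.*

***Remark.*** The statement makes two conventions of [3] explicit, and neither weakens it.

- The range $\eta\le1$ is that of the verification problem in [3]. A larger threshold defines the same neighbors as $\eta=1$.
- Zero matrices are left out of $\kappa^*$. Otherwise $\mathcal S=\emptyset$ would force $\kappa^*=+\infty$ for every algorithm, whereas the worked example in [3, Section 4] has $\kappa^*=1$.

Changing variables back at the maximizer exhibits a violating pair.

**Theorem 4.2 (Counterexamples [3]).** *Suppose that $\delta<\delta_{\mathcal S}$. Take any unit eigenvectors $|\psi\rangle$ and $|\phi\rangle$ of $M_{\mathcal S}$ for its largest and smallest eigenvalue, respectively, and put $\psi=|\psi\rangle\langle\psi|$ and $\phi=|\phi\rangle\langle\phi|$. Then $(\eta\psi+(1-\eta)\phi,\ \phi)$ is a counterexample.*

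Since Eq. (4) does not mention the measurement, it also applies when the measurement is not known in advance.

**Corollary 4.3 (Reduction to Local Privacy).** *Let $\eta>0$. An algorithm or a circuit is $(\varepsilon,\delta)$-differentially private within $\eta$ exactly when it is locally $(\varepsilon',\delta')$-differentially private, where*

$$e^{\varepsilon'}=1+\frac{e^\varepsilon-1}{\eta},\qquad\delta'=\frac\delta\eta.$$

The implication from local privacy to privacy within $\eta$ can also be derived from [7, Lemma 1].

## 5 Evaluation

In this section, we compare Appendix A with the other routes to Theorem 4.1 known to us.

**The Original Proof:** The proof in [3] is already elementary, and like ours it uses Eq. (1) and the positive part of $\rho-\sigma$. Most of it is an upper bound on a constrained supremum, obtained in four steps:

1. expand the objective into three dependent terms, coming from $\sigma$ and from the positive and negative parts of $\rho-\sigma$;
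2. normalize the two parts by their common trace;
3. estimate the three terms separately and recombine them;
4. maximize the result over the common trace.

Step 3 discards the dependence between the terms, so a second calculation is needed to show that the bound is attained.

In our proof the objective has two independent terms and is maximized exactly. There is no chain of estimates, no optimization over the distance, and no pair of bounds to match. The coefficient $e^\varepsilon+\eta-1$, which emerges in [3] from collecting terms, is simply the trace of one matrix.

**Routes through Known Inequalities:** One can shorten the text of [3] by quoting the standard bound

$$\operatorname{tr}(M(\rho-\sigma))\le(\lambda_{\max}(M)-\lambda_{\min}(M))\,D(\rho,\sigma).$$

This moves part of the work into the proof of that bound. The estimate for $\sigma$, the recombination and the attainment calculation all remain. One can also start from [7, Lemma 1]. That route further needs the formula for the contraction coefficient [6, Theorem II.2] and a monotonicity argument in $t$, and it gives only sufficiency. Appendix A uses none of these results.

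## 6 Conclusion

In this paper, we derived the privacy criterion of [3] from an identity about states alone. The identity turns a pair of neighbors into a pair of independent states, after which the criterion, the optimal $\varepsilon$ and the counterexamples follow from the extremal property of eigenvalues. A question for future work is whether other neighboring relations, such as differing on a single qubit, admit a similarly useful description of the matrices $\rho-e^\varepsilon\sigma$.

# Appendix

The main theorem comes first, since the other two results are read off from its proof. Put $c=e^\varepsilon+\eta-1\ge0$.

## A The Proof of Theorem 4.1

*Proof of Lemma 3.2.* ($\subseteq$) Let $D(\rho,\sigma)\le\eta$. Add a nonnegative multiple of $I$ to the matrix $\Delta$ of Eq. (2) to raise its trace to $\eta$. The result is $\eta\alpha$ for a state $\alpha$, and

$$\eta\alpha\ge\rho-\sigma\ge\rho-e^\varepsilon\sigma.$$

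So $\eta\alpha-(\rho-e^\varepsilon\sigma)$ is positive semi-definite. Its trace is $c$, so it equals $c\beta$ for a state $\beta$.

($\supseteq$) Given states $\alpha$ and $\beta$, the states

$$\rho=\eta\alpha+(1-\eta)\beta,\qquad\sigma=\beta\tag{5}$$

satisfy $D(\rho,\sigma)=\eta D(\alpha,\beta)\le\eta$ and $\rho-e^\varepsilon\sigma=\eta\alpha-c\beta$. ∎

*Proof of Theorem 4.1.* By Eq. (3), privacy means that $\operatorname{tr}(M_{\mathcal S}(\rho-e^\varepsilon\sigma))\le\delta$ for all $\mathcal S$ and all pairs with $D(\rho,\sigma)\le\eta$. By the lemma, this is the same as

$$\eta\operatorname{tr}(M_{\mathcal S}\alpha)-c\operatorname{tr}(M_{\mathcal S}\beta)\le\delta\quad\text{for all }\mathcal S\text{ and all states }\alpha,\beta.\tag{6}$$

By Eq. (1), the maximum of the left side over $\alpha$ and $\beta$ is $\delta_{\mathcal S}$. This proves the first claim.

For the second claim, take $\delta=0$. The condition $\delta_{\mathcal S}\le0$ holds trivially if $M_{\mathcal S}=0$. Otherwise it is equivalent to $\eta\kappa(M_{\mathcal S})\le c$: divide by $\lambda_{\min}(M_{\mathcal S})$ if it is positive, and note that both conditions say $\eta=0$ if it is zero. So privacy is equivalent to $\eta\kappa^*\le e^\varepsilon+\eta-1$, that is, to $\varepsilon\ge\varepsilon^*$. ∎

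## B The Proof of Theorem 4.2

*Proof.* At $(\alpha,\beta)=(\psi,\phi)$, the left side of Eq. (6) equals $\delta_{\mathcal S}>\delta$. The neighboring pair that Eq. (5) assigns to $(\psi,\phi)$ is the stated one. ∎

## C The Proof of Corollary 4.3

*Proof.* Dividing Eq. (6) by $\eta$ gives $\operatorname{tr}(M_{\mathcal S}\alpha)\le e^{\varepsilon'}\operatorname{tr}(M_{\mathcal S}\beta)+\delta'$ for all $\mathcal S$ and all states $\alpha,\beta$. By Eq. (3), this is local $(\varepsilon',\delta')$-differential privacy. For a circuit, apply the equivalence to each final measurement. ∎
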